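# Expected Polynomial Total Work for the Least-Squares Phase II Algorithm with Random Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Phase II algorithm of Leichner, Dantzig and Davis solves a linear program through a series of least-squares Phase I problems. Their convergence theory counts these problems, but not the iterations needed to solve them. We count every iteration, without changing the algorithm or perturbing the constraints.

Let $Ax=b$, $x\ge0$ be any feasible system, degenerate or not, with $m$ equations, $n\ge m$ columns of length at most 1, and Hoffman constant $\theta$. Let the costs be independent random variables in $[-1,1]$ with densities at most $\phi$. In exact arithmetic, started from any lower bound on the optimal value, the algorithm finds an optimal solution in an expected total of $O(m^2n^2\phi^2\theta^2\log^2(n\phi\theta))$ iterations. Cost vectors that make the program unbounded are not counted.

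The bound is polynomial in $n$ and $\phi$ alone, for every feasible right-hand side, if $A$ is a suitably scaled totally unimodular matrix or if its columns include the unit vectors and their negatives.

## 1 Introduction

Strict improvement prevents an algorithm from cycling, but it does not prevent a long run of very small steps. The algorithm of Leichner, Dantzig and Davis [14] improves strictly even on degenerate problems. It raises a lower bound on the optimal value by solving one least-squares feasibility problem after another. Their main theorem says that the bounds converge to the optimal value, and that with bisection the convergence is linear in the number of feasibility problems. The work inside these problems is left unbounded.

Later work on the same iteration, under the name LP-Newton, gives finite termination [8, 11] and, for variants with rational data, polynomially many feasibility problems [12, 15]. These bounds also exclude the inner iterations. The omission matters, because the inner method is essentially that of Lawson and Hanson [13], which Disser and Mosis [7] have shown to be exponential in the worst case. Fujishige, Kitahara and Végh [9] bound its iterations by a polynomial in a circuit imbalance. In Phase II that quantity involves the cost row, and it is huge as soon as one circuit of $A$ has cost close to zero.

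We prove a bound on all inner iterations, over the whole of Phase II, whose only condition measure belongs to the constraints. The bound holds in expectation over random costs. The constraints keep their sparsity and their degeneracy. To our knowledge no such bound was known for this algorithm.

Section 2 recalls the Phase I algorithm and estimates the progress of its iterations.

Section 3 is deterministic. It shows that every iteration either starts from a large violation, and such iterations are few, or starts from a nearly optimal basis. The Hoffman constant deals with the residuals in which the costs play almost no part.

Section 4 shows that random costs leave few nearly optimal bases. The count covers all target values at once, which is needed because the targets depend on the costs. The main result is Theorem 4.4.

Section 5 summarizes the results and lists what remains open.

## 2 The Least-Squares Phase I Algorithm

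### 2.1 The Problem

Let $G_0,\dots,G_n\in\Re^{m+1}$ be nonzero columns with $\|G_j\|^2\le2$, where $1\le m\le n$ and $n\ge2$. Norms without a subscript are Euclidean. The Phase I algorithm finds the nonnegative combination of these columns that is nearest to a given vector $w$.

As in [14], a *basis* is a possibly empty index set $B$ whose columns are linearly independent and whose least-squares weights $x_B$ for $w$ are positive. We write

$$v=G_Bx_B,\qquad u=w-v,\qquad V=\max\{0,\ \max_j G_j^Tu\}.$$

The residual $u$ is orthogonal to every basic column, and hence to $v$.

### 2.2 The Algorithm

If $V=0$, then $v$ is the nearest point and the algorithm stops. Otherwise it performs a *minor iteration*. Among the columns with $G_j^Tu>0$, it selects $G_s$ by one of the three rules described in [14]:

- **R1:** minimize $\min_{\alpha,\beta\ge0}\|w-\alpha v-\beta G_j\|$.
- **R2:** maximize $G_j^Tu/\operatorname{dist}(G_j,\operatorname{span}v)$. This is formula (2-3) of [14].
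- **R3:** maximize $G_j^Tu/\|G_j\|$. This is the variation with denominator 1.

The column $G_s$ is appended with weight zero, and the least-squares problem on the current columns is solved. If its solution is nonnegative, the solution is adopted and columns of weight zero are deleted. If not, the weights move toward the solution as far as nonnegativity allows, columns of weight zero are deleted, and the least-squares problem is solved again.

Each minor iteration ends at a basis with a strictly smaller residual [13, 14]. Thus no basis occurs twice in one Phase I problem. Positive rescaling of the columns changes none of the decisions above, so we need not normalize them.

Call a minor iteration *regular* if its final residual $u^+$ satisfies

$$\|u^+\|^2\le\|u\|^2-V^2/2. \tag{2-1}$$

The next lemma follows the treatment of deletions by Chakrabarty, Jain and Kothari [4].

**Lemma 2.1**
If a Phase I problem has $R$ regular iterations, then it has at most $2R+5n$ minor iterations.

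**Proof:** Call an iteration *simple* if it deletes at most one column.

*Part 1: A simple iteration ends at the nearest point of the cone generated by the columns in $B\cup\{s\}$.* This is immediate if the first least-squares solution $y$ is nonnegative. Otherwise the deleted column $p$ has $y_p<0$. Let $Q$ project onto the orthogonal complement of the remaining columns. Then $y_p=G_p^Tu^+/\|QG_p\|^2$, so $G_p^Tu^+<0$. The remaining columns are orthogonal to $u^+$, and the optimality conditions hold.

*Part 2: All but $n+1$ of the simple iterations are regular.* Under R3, the point $v+(G_s^Tu/\|G_s\|^2)G_s$ reduces the squared residual by at least $V^2/2$. Rule R1 does at least as well. In both cases Part 1 gives (2-1).

Under R2 we may assume $v\ne0$, since otherwise R2 is R3. The best unconstrained combination $\alpha v+\beta G_s$ has $\beta>0$, and it reduces the squared residual by

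$$(G_s^Tu)^2/\operatorname{dist}(G_s,\operatorname{span}v)^2\ge V^2/2.$$

If $\alpha\ge0$, Part 1 again gives (2-1). If $\alpha<0$, the best nonnegative combination is a multiple of $G_s$ alone, and it is strictly closer to $w$ than $v$ is. By Part 1, all later approximations are at least as close as this multiple. Hence this exception occurs in at most one simple iteration for each $s$.

*Part 3.* A simple iteration enlarges the basis by at most one column, and every other iteration shrinks it. The initial basis has at most $m+1$ columns. The total is therefore at most $2(R+n+1)+m+1\le2R+5n$. □

## 3 The Phase II Algorithm

### 3.1 The Problem

We consider

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0, \tag{3-1}$$

where $A\in\Re^{m\times n}$, $0<\|A_j\|\le1$, $b\ne0$, and the feasible set $X$ is nonempty. We make no assumption of rank, nondegeneracy or strict feasibility.

The *Hoffman constant* $\theta$ is the least number such that every $x\ge0$ has an $x'\in X$ with

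$$\|x'-x\|_1\le\theta\,\|b-Ax\|. \tag{3-2}$$

It is finite [10] and does not depend on $c$. Taking $x=0$ shows that $\theta\ge1$.

Unless stated otherwise, in this section $\|c\|_\infty\le1$ and the optimal value $z^*$ is finite. The Phase I problem with target $z$ has the data

$$G_0=\binom10,\qquad G_j=\binom{c_j}{A_j}\quad(1\le j\le n),\qquad w(z)=\binom zb .$$

Given a basis, we write $x_0$ for the weight of $G_0$ and $x\in\Re^n$ for the other weights, with zeros outside the basis. The residual is $u=(u_0,\tilde u)$, where

$$u_0=z-c^Tx-x_0,\qquad\tilde u=b-Ax.$$

The Phase II algorithm starts with any $z_0\le z^*$ and any basis for $w(z_0)$.

**Step 1:** Solve the Phase I problem with target $z_k$. If the final residual is zero, stop.

**Step 2:** Set $z_{k+1}=-\tilde u^Tb/u_0$. Starting from the present weights, apply the least-squares and deletion loop of Section 2.2 to $w(z_{k+1})$ until a basis is reached. Return to Step 1.

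We call Step 2 a *transition*. In exact arithmetic this is the algorithm tested in [14], where bisection is triggered only by numerical error.

Let $K$ be the number of Phase I problems and $N$ the total number of minor iterations. Within an iteration or transition, each least-squares solve except the last is followed by a deletion. So at most $2N+K+m+1$ least-squares problems are solved in all.

### 3.2 Consequences of the Error Bound

**Lemma 3.1**
Every basis for $w(z)$ satisfies

$$\|\tilde u\|\le\theta(V+|u_0|),\qquad z^*-z\le|u_0|+\theta\|\tilde u\|. \tag{3-3}$$

If $V<\|u\|/(3\theta)$, then $u_0<0$ and $\|u\|<3\theta|u_0|$.

**Proof:** Take $x'$ from (3-2). Since $\tilde u=A(x'-x)$,

$$\|\tilde u\|^2=\sum_{j=1}^n(x_j'-x_j)(G_j^Tu-c_ju_0).$$

For basic $j$ we have $G_j^Tu=0$, and for nonbasic $j$ we have $x'_j-x_j\ge0$. The sum is therefore at most $\theta\|\tilde u\|(V+|u_0|)$. The second inequality follows from

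$$z^*\le c^Tx'\le c^Tx+\theta\|\tilde u\|\le z+|u_0|+\theta\|\tilde u\|.$$

The first inequality gives $\|u\|\le2\theta|u_0|+\theta V$. If $V<\|u\|/(3\theta)$, it follows that $|u_0|>\|u\|/(3\theta)>V$. Since $V\ge G_0^Tu=u_0$, we must have $u_0<0$. □

Suppose that $z_k<z^*$. The $k$th problem then ends with $V=0$ and $u\ne0$. By Lemma 3.1 we can write its final residual as

$$u=\lambda_k\binom{-1}{\pi_k},\qquad\lambda_k>0,\qquad A^T\pi_k\le c,\qquad\|\pi_k\|\le\theta.$$

Thus $z_{k+1}=b^T\pi_k\le z^*$. Put $\nu_k=(1+\|\pi_k\|^2)^{1/2}$. The identity $u^Tw(z_k)=\|u\|^2$ gives

$$z_{k+1}-z_k=\lambda_k\nu_k^2. \tag{3-4}$$

Because $w(z^*)$ lies in the cone of the columns, we also have $\lambda_k\le\|u\|\le z^*-z_k$. The algorithm stops exactly when $z_k=z^*$, and then $x$ is optimal.

At the new target, the old weights have residual $\lambda_k(\|\pi_k\|^2,\pi_k)$, whose norm is $\|\pi_k\|\,\|u\|$. The deletion loop does not increase this norm. Hence

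$$\text{a transition multiplies }\|u\|\text{ by at most }\theta. \tag{3-5}$$

### 3.3 Counting the Phase I Problems

Bisection is not needed for linear convergence. The argument is the standard one for Newton's method on a convex function [16]; see also [8, 15].

**Theorem 3.2**
If $z_{k+1}<z^*$, then $\lambda_{k+1}\le\lambda_k/4$. Consequently

$$z^*-z_k\le(1+\theta^2)\,4^{-k}(z^*-z_0).$$

**Proof:** The vector $y=(-1,\pi_{k+1})$ has $y^TG_j\le0$ for all $j$. If $u$ is the final residual at $z_k$, then

$$z_{k+2}-z_k=y^Tw(z_k)\le y^Tu\le\lambda_k\nu_k\nu_{k+1}.$$

By (3-4), the left side equals $\lambda_k\nu_k^2+\lambda_{k+1}\nu_{k+1}^2$. With $r=\nu_k/\nu_{k+1}$, this gives $\lambda_{k+1}/\lambda_k\le r-r^2\le1/4$. Finally, (3-3) gives $z^*-z_k\le(1+\theta^2)\lambda_k$, and $\lambda_0\le z^*-z_0$. □

A *circuit* of $A$ is a nonzero vector of minimal support in $\ker A$. It has at most $m+1$ nonzero components. Every vector in $\ker A$ is a sum of circuits, each of whose nonzero components agrees in sign with that vector [17]. Define

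$$\mu=\min\Big(\{1\}\cup\{|c^Tg|: g\text{ a circuit},\ \|g\|_1=1\}\Big),\qquad\Lambda=\ln\frac{30m\theta^3}{\mu}.$$

For the rest of this section we assume $\mu>0$, which will hold with probability 1 in Section 4. Let $x^*$ be an optimal vertex. It has at most $m$ positive components.

**Lemma 3.3**
Allow $\|c\|_\infty\le3$. If $x\ge0$, $\|b-Ax\|\le\epsilon$ and $c^Tx\le z^*+\epsilon$, then $\|x-x^*\|_1\le5\theta\epsilon/\mu$. In particular, $x_j=0$ implies $x_j^*\le5\theta\epsilon/\mu$.

**Proof:** Take $x'$ from (3-2), so that $c^Tx'-z^*\le4\theta\epsilon$. Write $x'-x^*$ as a sum of circuits that agree with it in sign. Each such circuit $g$ has $x^*+g\in X$, so $c^Tg\ge0$, and therefore $c^Tg\ge\mu\|g\|_1$. Summing gives $\mu\|x'-x^*\|_1\le4\theta\epsilon$. Now add $\|x-x'\|_1\le\theta\epsilon$. □

Large components of $x^*$ must therefore be basic once the residual is small. This use of proximity goes back to Tardos [19], and appears for a single least-squares problem in [9].

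**Theorem 3.4**
If $\mu>0$, then $K\le2m\Lambda$.

**Proof:** Suppose that $z_{k+1}<z^*$, and let $B$ be the final basis at $z_k$. Then

$$\lambda_{k+1}\le z^*-z_{k+1}=\sum_{j\notin B}x_j^*(c_j-A_j^T\pi_k)\le2\theta\sum_{j\notin B}x_j^*.$$

So some $j\notin B$ has $\lambda_{k+1}\le2m\theta x_j^*$. Lemma 3.3, with $\epsilon=\theta\lambda_k$, gives $\lambda_k\ge\mu x_j^*/(5\theta^2)$. Thus $[\lambda_{k+1},\lambda_k]$ meets one of the at most $m$ windows

$$\big[\mu x_j^*/(5\theta^2),\ 2m\theta x_j^*\big],\qquad x_j^*>0.$$

The endpoints of a window have ratio at most $e^\Lambda$. By Theorem 3.2, at most $2+\Lambda/\ln4$ of the intervals $[\lambda_{k+1},\lambda_k]$ meet one window. Since $\Lambda\ge\ln30$, we obtain $K\le2+m(2+\Lambda/\ln4)\le2m\Lambda$. □

### 3.4 Counting the Minor Iterations

Let $B\subseteq\{1,\dots,n\}$ be such that $A_B$ has independent columns. We call $B$ an *independent set*. For $t\ge0$, define $\pi_B(t)$ and $y_B(t)$ as the unique solution of

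$$\pi+A_By=tb,\qquad A_B^T\pi=c_B. \tag{3-6}$$

Both are affine in $t$, and both depend on the costs only through $c_B$. If $Q_B$ projects onto $\ker A_B^T$, then

$$\pi_B(t)=\pi_B(0)+tQ_Bb,\qquad\pi_B(0)\perp Q_Bb. \tag{3-7}$$

Call $B$ *$\tau$-optimal at $t$* if

$$y_B(t)\ge0,\qquad A_j^T\pi_B(t)\le c_j+\tau\quad\forall\,j\notin B. \tag{3-8}$$

Let $M_\tau$ be the number of independent sets that are $\tau$-optimal at some $t\ge0$. This number does not depend on the targets or on the selection rule, and $M_\tau\le(n+1)^m$.

**Theorem 3.5**
If $\mu>0$ and $0<\tau<1$, then

$$N\le m\Lambda\left(\frac{414\,\theta^2\ln(2\theta)}{\tau^2}+4M_\tau+10n\right).$$

**Proof:** Put $\gamma=\tau/(3\theta)$. Call an iteration *short* if it starts with $V\le\gamma\|u\|$, and *long* otherwise.

*Part 1: Short iterations.* By Lemma 3.1, $\lambda=-u_0$ is positive and $\|u\|<3\theta\lambda$. In particular $0\notin B$. The vector $\pi=\tilde u/\lambda$ satisfies $A_B^T\pi=c_B$. Hence $A_Bg=0$ implies $G_Bg=0$, and so $B$ is an independent set.

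With $t=1/\lambda$, the pair $(\pi,tx_B)$ solves (3-6), and

$$A_j^T\pi-c_j=G_j^Tu/\lambda\le3\theta\gamma=\tau.$$

Thus $B$ is $\tau$-optimal at $t$. No basis recurs within a Phase I problem, so there are at most $KM_\tau$ short iterations in all.

*Part 2: Regular long iterations.* By (2-1), each of these lowers $\ln\|u\|$ by at least $\gamma^2/4$. Let $\delta_k=z^*-z_k$, and consider the residual at the start of such an iteration.

*Case 1: $\|u\|\le2\delta_k$.* By (3-3), $\|u\|\ge\delta_k/(2\theta)$. This case therefore occurs at most $1+4\gamma^{-2}\ln(4\theta)$ times in each Phase I problem.

*Case 2: $\|u\|>2\delta_k$.* We have $w(z_k)=\sum_{j\ge1}x_j^*G_j-\delta_kG_0$, and $\|u\|$ is the distance from $w(z_k)$ to the span of the basic columns. Hence

$$\|u\|\le\delta_k+\sqrt2\sum_{j\notin B}x_j^*.$$

So some $j\notin B$ has $\|u\|\le3mx_j^*$. Lemma 3.3, with $\epsilon=\|u\|$, gives $\|u\|\ge\mu x_j^*/(5\theta)$ for this $j$. Define

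$$U=\bigcup_{x_j^*>0}\left[\frac{\mu x_j^*}{10\theta},\ 3mx_j^*\right],\qquad\Psi=\int_{U\cap(0,\|u\|]}\frac{dr}{r}.$$

Throughout the run, $0\le\Psi\le m\Lambda$. In Case 2 we have $[\|u\|/2,\|u\|]\subseteq U$, so the iteration lowers $\Psi$ by at least $\gamma^2/4$. No minor iteration raises $\Psi$, and by (3-5) a transition raises it by at most $\ln\theta$. Case 2 therefore occurs at most $4\gamma^{-2}(m\Lambda+K\ln\theta)$ times in all.

*Part 3.* Since $K\le2m\Lambda$ and $\gamma<1/3$, the number of regular long iterations is at most

$$K+4\gamma^{-2}\big(m\Lambda+2K\ln(2\theta)\big)\le23\gamma^{-2}m\Lambda\ln(2\theta).$$

By Lemma 2.1, $N$ is at most twice this number plus $2KM_\tau+5nK$. Substituting for $\gamma$ and $K$ gives the result. □

## 4 Random Costs

### 4.1 The Model

The constraints are fixed as in Section 3.1. The costs $c_1,\dots,c_n$ are independent, and $c_j$ has an arbitrary density $f_j$ that vanishes outside $[-1,1]$ and is bounded by $\phi\ge1$. This is the model of Beier and Vöcking [2]. For example, each cost may be uniform on an interval of length $1/\phi$ chosen by an adversary.

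Define

$$\Lambda_0=\ln\big(60m\phi\theta^3(n+1)^{2m+2}\big)=O\big(m\log n+\log(\phi\theta)\big).$$

**Lemma 4.1**
For any independent costs with densities at most $\phi$, we have $\mu>0$ with probability 1, and $E\max(\Lambda-\Lambda_0,0)\le(n+1)^{-m}$.

**Proof:** Up to sign, there are at most $(n+1)^{m+1}$ circuits with $\|g\|_1=1$. Each has a component of magnitude at least $1/(m+1)$. Conditioning on the other costs gives $P(|c^Tg|\le\epsilon)\le2(m+1)\phi\epsilon$. Hence

$$P(\mu\le\epsilon)\le2\phi(n+1)^{m+2}\epsilon.$$

It follows that $P(\Lambda>\Lambda_0+y)\le(n+1)^{-m}e^{-y}$. Integrate over $y\ge0$. □

### 4.2 The Length of the Dual Path

For an independent set $B$, let

$$I_B(c)=\{t\ge0:\ y_B(t)\ge0,\ \ A_j^T\pi_B(t)<c_j\ \ \forall\,j\notin B\}.$$

This is an interval, possibly empty. For $t\in I_B(c)$, equations (3-6) show that $\pi_B(t)$ is the projection $\pi(t)$ of $tb$ onto $\{\pi:A^T\pi\le c\}$. Moreover, $B$ is exactly the set of constraints that are tight there. The intervals $I_B(c)$ are therefore pairwise disjoint.

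By (3-7), the distance traveled by $\pi(t)$ during these intervals is

$$\ell(c)=\sum_B\int_{I_B(c)}\|Q_Bb\|\,dt.$$

**Lemma 4.2**
If $\|c\|_\infty\le3$ and $\mu>0$, then $\ell(c)\le1+3\theta\sqrt{m\Lambda}$.

**Proof:** If the dual is infeasible, then $\ell(c)=0$. Otherwise $z^*$ is finite. Take $t>0$ in $I_B(c)$, write $\pi=\pi(t)$, and let $x$ be $y_B(t)/t$ extended by zeros. Then $b-Ax=\pi/t$. With $x'$ from (3-2),

$$\|\pi\|^2/t=\pi^TA(x'-x)\le c^T(x'-x)\le3\theta\|\pi\|/t.$$

Thus $\|\pi\|\le3\theta$. Also $c^Tx=b^T\pi-\|\pi\|^2/t\le z^*$. Lemma 3.3, with $\epsilon=3\theta/t$, shows that

$$tx_j^*\le15\theta^2/\mu\qquad\forall\,j\notin B. \tag{4-1}$$

We split the range of $t$ using

$$W=\bigcup_{x_j^*>0}\left[\frac1{mx_j^*},\ \frac{15\theta^2}{\mu x_j^*}\right],\qquad\int_W\frac{dt}t\le m\Lambda.$$

*Part 1: $t\notin W$.* By (4-1), every $j\notin B$ with $x_j^*>0$ has $t<1/(mx_j^*)$. Also $\|Q_Bb\|\le\sum_{j\notin B}x_j^*$, because $b=Ax^*$. Each positive component of $x^*$ therefore contributes at most $1/m$ to $\ell(c)$. The total is at most 1.

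*Part 2: $t\in W$.* The point $\pi(t)$ maximizes $tb^T\pi-\|\pi\|^2/2$ over the dual feasible set. For $s<t$, put $D=b^T(\pi(t)-\pi(s))$. Comparing the two maximizers gives

$$sD\le\tfrac12\big(\|\pi(t)\|^2-\|\pi(s)\|^2\big)\le tD.$$

So $D\ge0$, and $\|\pi(t)\|$ is nondecreasing. On $I_B(c)$, the derivative of $\|\pi(t)\|^2/2$ is $t\|Q_Bb\|^2$ by (3-7). Hence

$$\sum_B\int_{I_B(c)}t\|Q_Bb\|^2\,dt\le\frac{9\theta^2}2.$$

By the Cauchy–Schwarz inequality, $W$ contributes at most $(9\theta^2m\Lambda/2)^{1/2}$ to $\ell(c)$. □

### 4.3 Counting the Nearly Optimal Sets

Spielman and Teng [18] count vertices by comparing the probability that a basis is nearly optimal with the probability that it is optimal. Our densities may have sharp edges, so a set can be nearly optimal without ever being optimal. We therefore compare with a second cost distribution, in which a few columns are made very expensive. This resembles the sampling argument of Clarkson and Shor [5].

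**Theorem 4.3**
In the model of Section 4.1, with $\tau=1/(n\phi)$,

$$E\,M_\tau\le30\,n\phi\theta\sqrt{m(\Lambda_0+1)}.$$

**Proof:**

*Part 1: Crossings.* For an independent set $B$, an index $j\notin B$ and $\xi\in\{0,\tau\}$, call $(B,j,\xi)$ a *crossing* if some $t>0$ satisfies

$$y_B(t)\ge0,\qquad A_j^T\pi_B(t)=c_j+\xi,\qquad A_i^T\pi_B(t)\le c_i+\tau\quad\forall\,i\notin B\cup\{j\}.$$

Let $B$ be counted by $M_\tau$, and let $t$ be the least value at which it is $\tau$-optimal. If $t>0$, some inequality in (3-8) is tight at $t$.

- If it is the inequality for some $j\notin B$, then $(B,j,\tau)$ is a crossing.
- If component $j$ of $y_B(t)$ is zero, then the same $\pi$ solves (3-6) for $B\setminus\{j\}$, and $(B\setminus\{j\},j,0)$ is a crossing.

In either case the crossing determines $B$. So $M_\tau$ is at most the number of crossings plus the number of sets that are $\tau$-optimal at 0.

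*Part 2: The comparison costs.* Independently for each $i$, let $c_i'$ have density $f_i$ with probability $1-1/n$, and let it be uniform on $[2,3]$ otherwise. Call its density $f_i'$, and put $q=(1-1/n)^{-1}$. Then $q^n\le4$, and for every real $a$,

$$f_i(a)\le qf_i'(a),\qquad P(c_i\ge a-\tau)\le q\,P(c_i'>a). \tag{4-2}$$

The first inequality is clear. The left side of the second vanishes for $a>2$. For $a\le2$, it is at most $P(c_i>a)+1/n$, while the right side equals $P(c_i>a)+1/(n-1)$.

Let $c^{(j)}$ be $c'$ with component $j$ replaced by an independent uniform variable on $[2,3]$. For $\xi\in\{0,\tau\}$ and every $a$,

$$f_j(a-\xi)\le\phi\,P\big(c_j^{(j)}>a\big), \tag{4-3}$$

because the left side vanishes for $a>2$ and the probability equals 1 for $a\le2$.

The vector $c^{(j)}$ has independent components in $[-1,3]$, with densities at most $\phi$. Lemmas 4.1 and 4.2 and Jensen's inequality give

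$$E\,\ell(c^{(j)})\le1+3\theta\sqrt{m(\Lambda_0+1)}. \tag{4-4}$$

*Part 3: Sets that are $\tau$-optimal at 0.* Condition on $c_B$, which determines $\pi_B$ and $y_B$. Apply the second inequality of (4-2) to the costs outside $B$, and the first when integrating over $c_B$. This gives

$$P(B\text{ is }\tau\text{-optimal at }0)\le4\,P\big(0\in I_B(c')\big).$$

The events on the right are disjoint as $B$ varies. The expected number of such sets is thus at most 4.

*Part 4: The expected number of crossings.* Fix $(B,j,\xi)$ and condition on $c_B$. If $A_j^TQ_Bb=0$, a crossing requires one particular value of $c_j$ and has probability zero. Otherwise we substitute $c_j=A_j^T\pi_B(t)-\xi$. The conditional probability of a crossing becomes

$$\int_{\{t>0:\ y_B(t)\ge0\}}|A_j^TQ_Bb|\ f_j\big(A_j^T\pi_B(t)-\xi\big)\prod_{i\notin B\cup\{j\}}P\big(c_i\ge A_i^T\pi_B(t)-\tau\big)\,dt.$$

Use $|A_j^TQ_Bb|\le\|Q_Bb\|$, apply (4-3) to $f_j$, and apply (4-2) as in Part 3. We obtain

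$$P\big((B,j,\xi)\text{ is a crossing}\big)\le4\phi\ E\int_{I_B(c^{(j)})}\|Q_Bb\|\,dt.$$

The sum over $B$ is at most $4\phi\,E\,\ell(c^{(j)})$. Summing over $j$ and $\xi$, and using (4-4),

$$E\,M_\tau\le4+8n\phi\Big(1+3\theta\sqrt{m(\Lambda_0+1)}\Big).$$

Since $n\phi\ge2$ and $\theta\sqrt{m(\Lambda_0+1)}\ge2$, the stated bound follows. □

### 4.4 The Expected Number of Iterations

**Theorem 4.4**
Let $A$ and $b$ be as in Section 3.1, and let $c$ be drawn as in Section 4.1. Whenever $z^*$ is finite, run the Phase II algorithm in exact arithmetic with rule R1, R2 or R3. The start $z_0\le z^*$ and the initial basis are arbitrary and may depend on $c$. Put $K=N=0$ when (3-1) is unbounded.

Then, with probability 1, either (3-1) is unbounded or the algorithm stops at an optimal solution. With absolute constants,

$$E\,K=O\big(m^2\log n+m\log(\phi\theta)\big),\qquad E\,N=O\big(m^2n^2\phi^2\theta^2\log^2(n\phi\theta)\big).$$

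The second bound also holds for the total number of least-squares problems solved.

**Proof:** By Lemma 4.1, $\mu>0$ almost surely and $E\Lambda\le\Lambda_0+1$. Theorem 3.4 gives termination and the bound on $E\,K$.

Apply Theorem 3.5 with $\tau=1/(n\phi)$. The variables $\Lambda$ and $M_\tau$ are dependent, but $M_\tau\le(n+1)^m$, so Lemma 4.1 gives

$$E(\Lambda M_\tau)\le\Lambda_0\,E\,M_\tau+1.$$

With Theorem 4.3, this yields

$$E\,N=O\Big(m\Lambda_0\,n^2\phi^2\theta^2\log(2\theta)+(m\Lambda_0)^{3/2}n\phi\theta\Big).$$

Now use $\Lambda_0=O(m\log(n\phi\theta))$ and $m\le n$. The number of least-squares problems is at most $2N+K+m+1$. □

### 4.5 Discussion

We now consider two classes of constraints for which $\theta$ disappears from the bound, and then compare with earlier results.

**Totally Unimodular Constraints**

Let $A=D/\sqrt m$, where $D$ is totally unimodular. Given $x\ge0$ and $\bar x\in X$, decompose $(\bar x-x,\ D(\bar x-x))$ into circuits $(g,Dg)$ of $(D\ \ {-I})$ that agree with it in sign. Each is a multiple of a $0,\pm1$ vector with at most $m+1$ nonzeros. So $\|g\|_1\le m\|Dg\|_1$ whenever $Dg\ne0$.

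Adding just these vectors $g$ to $x$ gives a point $x'\in X$ with

$$\|x'-x\|_1\le m\|D(\bar x-x)\|_1\le m^2\|b-Ax\|.$$

Hence $\theta\le m^2$, and $E\,N=O(m^6n^2\phi^2\log^2(n\phi))$ for every feasible real $b\neq0$. This covers assignment, transportation and minimum cost flow problems, however degenerate.

**Elastic Constraints**

Suppose that the columns of $A$ include all unit vectors and their negatives. Any residual can then be removed with those columns, so $\theta\le\sqrt m$. Hence $E\,N=O(m^3n^2\phi^2\log^2(n\phi))$. The other columns may be arbitrarily ill-conditioned.

**Earlier Bounds**

For one nonnegative least-squares problem with matrix $G$, the bound in [9] for the Lawson–Hanson method is $O(n^2m^2\kappa^2\|G\|^2\log(n+\kappa))$. Here $\kappa$ is the largest ratio between the magnitudes of two nonzero components of a circuit of $(G\ \ {-I})$.

For our $G$, each circuit of $A$ extends to such a circuit, so $\kappa\ge1/((m+1)\mu)$. That bound thus grows at least quadratically in $1/\mu$, and $\mu$ is a minimum over as many as exponentially many circuits. In Theorem 3.5, $\mu$ enters only through its logarithm, and Theorem 4.3 controls the remaining term $M_\tau$.

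Other polynomial bounds keep the constraint matrix fixed and use randomness elsewhere. They include those for successive shortest paths [3] and for shadow vertex methods [1, 6]. Those algorithms follow a parametric path. The algorithm studied here selects columns greedily and need not follow the path $\pi(t)$, which appears only in the proof.

## 5 Summary and Conclusions

Section 3 bounded all minor iterations of the Phase II algorithm, for any costs in $[-1,1]$ under which no circuit has cost zero and the optimum is finite. The bound depends on the Hoffman constant of the constraints, the logarithm of the smallest circuit cost, and the number of nearly optimal sets. Section 4 bounded the last two quantities in expectation when the costs are independent and have bounded densities. Together they give an expected total that is polynomial in $n$, $\phi$ and $\theta$, and that does not depend on the starting lower bound or on the encoding length of the data.

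The result is not a worst-case polynomial bound. It is polynomial in $\theta$ rather than in $\log\theta$, and it requires every column of $A$, including any slack column, to have a random cost.

**Future Work**

We do not know whether the quadratic dependence on $n\phi\theta$ is necessary. It would also be useful to allow the costs of slack columns to remain zero, and to extend the analysis to infeasible and unbounded programs.
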